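\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\algo}{\textsc{Lookahead Reasoning}\xspace}

\title{Proving Hybrid Speculation Optimal with\\ Fixed-Depth Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A reasoning model can speculate on tokens and on whole reasoning steps, but both draw on one parallelism budget $M$. Fu, Ge, Shao, Deng and Zhang showed that, for typical acceptance rates and draft costs and for $M\ge16$, every optimal allocation uses both levels. Their proof uses six cases, derivatives of both speedup functions, and the numerical maximization of a transcendental function. We give a half-page proof by elementary inequalities. Raising either level from depth one to depth two multiplies the speedup by more than $19/15$, while truncating the other level to depth seven keeps more than $15/19$ of it. This proves the theorem for every $M\ge14$, of either parity. We also show that it fails at $M=13$.
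\end{abstract}

\section{Introduction}

Speculative decoding (SD) accelerates a language model by letting a cheap drafter guess tokens that the model then checks in parallel~\cite{leviathan,chen}. \algo, due to Fu et al.~\cite{fu}, does the same with entire reasoning steps. In their model the two speedups multiply, and so do the two demands on parallelism. Their main theorem says that a budget $M\ge16$ is always better split between the levels than spent on one, under explicit bounds on the acceptance rates and draft costs.

The proof in~\cite[Appendix B, Theorem 4]{fu} begins by locating the best depth at each level. It shows by differentiation that the token-level speedup is unimodal and that the step-level speedup is monotone. At each level it then distinguishes three positions of $M$ relative to the best depth. One of these six cases uses the stationarity equation of the token-level speedup and a numerical bound of $1.157$ on a function involving a logarithm. We know of no other proof.

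Our observation is that the best depths need not be located. If drafts are accepted with probability $\alpha$, then cutting any larger depth down to $m$ loses at most a fraction $\alpha^m$ of the speedup. This holds at both levels and for every draft cost. For $m=7$ the loss is already outweighed by running the other level at depth two.

This paper makes two contributions.
(1) We prove the full theorem of~\cite{fu} directly from the speedup formulas, with no calculus and no case distinction on $M$ (Theorem~\ref{thm:main}). The same proof lowers the required budget from $16$ to $14$.
(2) In a separate argument, we determine exactly which integer budgets make the theorem true (Theorem~\ref{thm:sharp}).

\section{Background}

\noindent\textbf{Speculative Decoding.}
Suppose draft tokens are accepted independently with probability $\alpha_2\in(0,1)$, and that drafting one token takes $c_2\ge0$ times as long as a pass of the target model. At \emph{depth} $k$, each round drafts $k-1$ tokens and evaluates $k$ positions in parallel. The speedup is~\cite{leviathan}
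\begin{equation}\label{eq:g}
g(k)=\frac{1-\alpha_2^{k}}{(1-\alpha_2)(1-c_2+c_2k)}.
\end{equation}

\noindent\textbf{Lookahead Reasoning.}
In the asynchronous algorithm of~\cite{fu}, the drafter writes reasoning steps one after another. Meanwhile the target model generates its own next step from each drafted prefix, working on at most $k$ prefixes at once. We again call $k$ the depth. A verifier compares the two versions of each step, and drafting restarts at the first rejection. Draft steps are accepted independently with probability $\alpha_1\in(0,1)$, and each takes $c_1\in(0,1)$ times as long as a target step.

\section{Method}

We first describe the argument, then fix the speedup model and state the results.

\subsection{Fixed-Depth Truncation}

Take an allocation that uses only one level, and change it in two moves.

\smallskip\noindent 1.\ \textbf{Truncate the level in use.} If its depth exceeds seven, reduce it to seven. When the acceptance rate is below $0.8$, this keeps at least a fraction $1-0.8^7>15/19$ of the speedup.

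\smallskip\noindent 2.\ \textbf{Switch on the other level.} Give it depth two. Under the hypotheses of the theorem, this multiplies the speedup by more than $19/15$.

\smallskip\noindent The new allocation is strictly faster and needs a budget of at most $7\times2=14$.

\subsection{Speedup Model for \algo}

\noindent\textbf{Notation:} Depths are positive integers. Put
\[
N=\lceil1/c_1\rceil,\qquad L=1-\alpha_1+c_1\alpha_1 .
\]
For an integer $k$, the condition $k<N$ is equivalent to $c_1k<1$.

\smallskip\noindent\textbf{Step-Level Speedup:} The asynchronous speedup of~\cite[\S3.2]{fu} is
\begin{equation}\label{eq:f}
f(k)=
\begin{cases}
\dfrac{1-\alpha_1^{k}}{1-\alpha_1+c_1\bigl[\alpha_1-\alpha_1^{k+1}-k(1-\alpha_1)\alpha_1^{k}\bigr]}, & k<N,\\[3ex]
1/L, & k\ge N.
\end{cases}
\end{equation}
The theorem is a statement about the explicit functions \eqref{eq:g} and \eqref{eq:f}. For completeness, Appendix~\ref{app:calc} computes them from the timing model.

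\subsection{Optimal Allocation under a Concurrency Budget}

An \emph{allocation} $(k_1,k_2)$ consists of a step depth and a token depth. The problem posed in~\cite{fu} is
\begin{equation}\label{eq:opt}
\text{maximize}\quad h(k_1,k_2)=f(k_1)\,g(k_2)
\qquad\text{subject to}\quad \min\{N,k_1\}\,k_2\le M .
\end{equation}
Since $f(1)=g(1)=1$, depth one switches a level off. An allocation is \emph{hybrid} if $k_1\ge2$ and $k_2\ge2$, and \emph{pure} otherwise.

\begin{theorem}[Hybrid Optimality for Async \algo]\label{thm:main}
Suppose that
\begin{equation}\label{eq:range}
0.52<\alpha_1,\alpha_2<0.8,\qquad 0<c_1<\tfrac13,\qquad 0\le c_2<\tfrac15,
\end{equation}
and that $M\ge14$. Then the maximum in \eqref{eq:opt} is attained by a hybrid allocation and by no pure allocation.
\end{theorem}

Fu et al.\ state this for $M\ge16$, and their appendix also takes $M$ even. They word the conclusion as an ``if and only if''. As in their proof, this means that hybrid strategies can reach the maximum and pure ones cannot. It does not mean that all hybrid allocations are optimal: for $\alpha_1=0.6$ and $c_1=1/4$ we have $f(2)=1.6/1.06<1/0.55=f(4)$, so $(4,2)$ beats $(2,2)$.

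The threshold $14$ cannot be lowered.

\begin{theorem}[Exact Range of Budgets]\label{thm:sharp}
Let $M$ be a positive integer. The conclusion of Theorem~\ref{thm:main} holds for all parameters satisfying \eqref{eq:range} if and only if $M=12$ or $M\ge14$.
\end{theorem}

Appendix~\ref{app:main} contains the whole proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:sharp} is proved in Appendix~\ref{app:sharp}.

\section{Numerical Example}

Table~\ref{tab:corner} evaluates \eqref{eq:opt} in the limit where step-level drafting is strongest and token-level drafting is weakest. The best pure allocation is then $(M,1)$, and for the budgets shown the best hybrid is $(\lfloor M/2\rfloor,2)$. Raising $M$ from $12$ to $13$ helps only the pure allocation, which explains the gap in Theorem~\ref{thm:sharp}. At $M=14$ the hybrid exceeds $1/L=5$, and so beats step-level speculation of unlimited depth.

\begin{table}[ht]
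\centering
\caption{Limiting speedups as $(\alpha_1,c_1,\alpha_2,c_2)\to(0.8,\,0,\,0.52,\,0.2)$.}
\label{tab:corner}
\smallskip
\begin{tabular}{lccccc}
\toprule
\textbf{Budget $M$} & 11 & 12 & 13 & 14 & 16\\
\midrule
Best pure   & \textbf{4.571} & 4.656 & \textbf{4.725} & 4.780 & 4.859\\
Best hybrid & 4.258 & \textbf{4.673} & 4.673 & \textbf{5.005} & \textbf{5.271}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Speculative Decoding.}
Formula \eqref{eq:g}, and the use of $g(2)=(1+\alpha_2)/(1+c_2)$ as a guaranteed gain, are due to Leviathan et al.~\cite{leviathan}. Timor et al.~\cite{timor} overlap drafting with verification at the token level. Their analysis already contains the cost $L$ per token and the saturation at $N$ parallel target calls. Later work expresses the best draft length through the Lambert $W$ function~\cite{sdsl}, studies unimodality of the speedup~\cite{libra}, and bounds the speedup in terms of parallel capacity~\cite{pankratov}. These results concern token-level speculation alone, and our proof does not use them.

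\smallskip\noindent\textbf{Hybrid Speculation.}
The closest work is~\cite{fu}, which supplies the model and the theorem. We also take from its Lemma~1 the idea of giving the unused level depth two and weighing $f(2)$ or $g(2)$ against a power of $0.8$. There the other depth is obtained by halving the budget or the optimal depth. Our change is to use one fixed depth and compare it with an upper bound valid for all larger depths. This makes Lemmas 1, 2, 3 and 6 of~\cite{fu} unnecessary, along with the split into budget ranges. We return to their halving comparison only for the extra budget $M=12$.

\section{Limitation and Conclusion}

Hybrid optimality follows from one comparison: depth two gains more than truncation to depth seven loses. The resulting threshold $M\ge14$ is the best possible under \eqref{eq:range}. Our results share the idealizations of~\cite{fu}, namely independent acceptances, constant step costs, free verification and multiplicative speedups. They do not identify which hybrid allocation is best, and we do not revisit the separate criterion that~\cite{fu} gives for the synchronous algorithm.

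\appendix

\section{Detailed Optimality Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The maximum exists because $k_2\le M$ and $f$ takes finitely many values. So it suffices to beat each pure allocation by an allocation with $k_1k_2\le14$, since all of those are feasible.

Since $N>2$, formulas \eqref{eq:f} and \eqref{eq:g} give
\[
f(2)=\frac{1+\alpha_1}{1+c_1\alpha_1(1-\alpha_1)},\qquad
g(2)=\frac{1+\alpha_2}{1+c_2}.
\]
As $c_1\alpha_1(1-\alpha_1)<1/12$ and $c_2<1/5$, both exceed $1.52/1.2=19/15$. Also $\alpha_i^7<0.8^7<0.21<4/19$, so $1-\alpha_i^7>15/19$ for $i=1,2$. Hence
\begin{equation}\label{eq:key}
f(2)\,(1-\alpha_2^7)>1,\qquad g(2)\,(1-\alpha_1^7)>1 .
\end{equation}

\noindent\textbf{Step 1: Beating $(1,k)$.}
If $k\le7$, then $h(2,k)>h(1,k)$ because $f(2)>1$. If $k>7$, then $g(7)\ge(1-\alpha_2^7)\,g(k)$, because the numerator in \eqref{eq:g} is at most $1$ and the denominator is nondecreasing in $k$. By \eqref{eq:key},
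\[
h(2,7)\ge f(2)\,(1-\alpha_2^7)\,g(k)>g(k)=h(1,k).
\]

\noindent\textbf{Step 2: Beating $(k,1)$.}
For $k<N$, the denominator in \eqref{eq:f} can be regrouped as
\begin{equation}\label{eq:den}
L-\alpha_1^k\,\bigl[c_1\alpha_1+(1-\alpha_1)\,c_1k\bigr].
\end{equation}
Since $c_1k<1$, the bracket lies in $[0,L]$, so the denominator lies in $[(1-\alpha_1^k)L,\,L]$. Therefore
\[
\frac{1-\alpha_1^k}{L}\le f(k)\le\frac1L .
\]
This also holds for $k\ge N$, where $f(k)=1/L$. By \eqref{eq:key}, for every $k$,
\[
h(7,2)\ge\frac{g(2)\,(1-\alpha_1^7)}{L}>\frac1L\ge f(k)=h(k,1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
By Theorem~\ref{thm:main}, only $M\le13$ remains.

\smallskip\noindent\textbf{Step 1: The conclusion holds for $M=12$.}
Put $b_k=c_1\alpha_1+(1-\alpha_1)\min\{c_1k,1\}$. By \eqref{eq:den}, and because $b_k=L$ for $k\ge N$,
\[
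f(k)=\frac{1-\alpha_1^k}{L-\alpha_1^kb_k}\qquad\text{for all }k\ge1 .
\]
We have $\alpha_1b_{k+1}\le\alpha_1b_k+(1-\alpha_1)c_1\alpha_1\le b_k$, so this denominator is nondecreasing in $k$. For $6\le k\le12$ it follows that
\[
\frac{f(k)}{f(6)}\le\frac{1-\alpha_1^{12}}{1-\alpha_1^6}=1+\alpha_1^6<1.262144<\frac{19}{15}.
\]
The same argument applies to $g$. Since $f(2),g(2)>19/15$, every $k\le12$ satisfies
\[
h(k,1)<h(\min\{k,6\},2),\qquad h(1,k)<h(2,\min\{k,6\}),
\]
and the allocations on the right are feasible. Any other feasible pure allocation is $(k,1)$ with $k>12\ge N$, and it has the same value as $(12,1)$.

\smallskip\noindent\textbf{Step 2: It fails for $M\le11$ and for $M=13$.}
If $M\le3$, no hybrid allocation is feasible. Otherwise take $c_1<1/13$, so that $N>M$ and the feasible set is the fixed finite set $\{k_1k_2\le M\}$. Let $(\alpha_1,c_1,\alpha_2,c_2)$ tend to $(0.8,0,0.52,0.2)$ within \eqref{eq:range}. Then $f(k)$ and $g(k)$ tend to
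\[
F(k)=5\,(1-0.8^k),\qquad G(k)=\frac{1-0.52^k}{0.48\,(0.8+0.2k)} .
\]
We have $G(k)<1.28$ for all $k\ge2$, because
\[
G(2)=\frac{1.52}{1.2},\quad G(3)=\frac{1.7904}{1.4},\quad G(4)=\frac{1.931008}{1.6},\quad
G(k)<\frac{1}{0.48\cdot1.8}\ \ (k\ge5).
\]
A feasible hybrid has $k_1\le m:=\lfloor M/2\rfloor$, so its limiting value is below $1.28\,F(m)$. The pure allocation $(M,1)$ has limiting value $F(M)$, and
\[
\frac{F(M)}{F(m)}\ge1+0.8^m\ge1+0.8^5>1.28\quad(M\le11),
\qquad
\frac{F(13)}{F(6)}>\frac{0.945}{0.738}>1.28 .
\]
Thus $(M,1)$ beats every feasible hybrid in the limit. These finitely many strict inequalities also hold for all parameters in \eqref{eq:range} close enough to the limit.
\end{proof}

\section{Calculation of $f$ and $g$}\label{app:calc}

Each speedup is the expected output of a round divided by its expected duration, in units in which the target model alone produces one item per unit time.

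\smallskip\noindent\textbf{Token level.}
A round lasts $1+c_2(k-1)$ and yields $1+\alpha_2+\dots+\alpha_2^{k-1}$ tokens on average. The ratio is \eqref{eq:g}.

\smallskip\noindent\textbf{Step level.}
Let $X$ count the drafts accepted before the first rejection, so that $\Pr(X\ge j)=\alpha_1^j$. Summing tail probabilities gives
\[
E[X]=\frac{\alpha_1}{1-\alpha_1},\qquad
E\bigl[\lfloor X/k\rfloor\bigr]=\frac{\alpha_1^k}{1-\alpha_1^k}.
\]
A round yields $X+1$ steps. In the timing model of~\cite{fu}, it lasts $1+c_1X$ when $k\ge N$, which gives $f(k)=1/L$. When $k<N$ it lasts
\[
\Bigl\lceil\frac{X+1}{k}\Bigr\rceil+c_1\,(X\bmod k)=1+c_1X+(1-c_1k)\Bigl\lfloor\frac Xk\Bigr\rfloor .
\]
Taking expectations and dividing by $E[X+1]=1/(1-\alpha_1)$ gives
\[
\frac1{f(k)}=L+(1-\alpha_1)(1-c_1k)\,\frac{\alpha_1^k}{1-\alpha_1^k}.
\]
Multiplying the right side by $1-\alpha_1^k$ yields \eqref{eq:den}, the denominator in \eqref{eq:f}.

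\end{document}
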